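# Antibody survival under intermittent therapy in an HIV model with trilinear immune growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the HIV model of Allali, Harroudi and Torres, in which cytotoxic T-lymphocytes (CTL) and antibodies both need uninfected cells in order to grow. Assuming $R_0>1$, we ask whether a time-dependent treatment can preserve an immune response that is lost under every constant dose. For the CTL, constant and arbitrary treatments have the same survival threshold. For the antibodies they can differ. When their reproduction number $R_1$ in the presence of CTL is below one, they die out under all constant doses, yet periodic therapy can sustain them. No therapy does so if $R_1<4R_0/(1+R_0)^2$, and this constant is best possible. When infected cells die at least as fast as healthy ones, we find the whole boundary of the region where antibodies can be sustained, in terms of three dimensionless numbers. The boundary is approached by on–off treatments when viral clearance is slow. A weaker rescue is shown to occur for any prescribed death rates. Finally, we give conditions under which the total variation of every optimal control grows at least linearly with the horizon.

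## 1. Introduction

The human immunodeficiency virus (HIV) infects the CD4$^+$ T cells that help the adaptive immune response. Treatment therefore acts on immunity in two opposite ways: it protects the helper cells, and it removes the antigen. Models of this conflict with a trilinear CTL growth term were studied in [2, 4, 16]. Allali, Harroudi and Torres [1] added antibodies with a trilinear growth term. Their control system is

$$
\begin{cases}
x'=\lambda-dx-\beta(1-u_1)xv,\\
y'=\beta(1-u_1)xv-ay-pyz,\\
v'=aN(1-u_2)y-\mu v-qvw,\\
z'=cxyz-hz,\\
w'=gxvw-\alpha w.
\end{cases}\tag{1}
$$

Here $x,y,v,z,w$ are the concentrations of uninfected cells, infected cells, virus, CTL and antibodies, and all parameters are positive. The control $u_1$ is the efficacy of a reverse transcriptase inhibitor (RTI), and $u_2$ that of a protease inhibitor (PI). The objective functional of [1] rewards both immune responses, but both tend to zero under the treatment computed there. This suggests a question: *which responses can a treatment keep alive, and does it help to vary the dose?*

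The steady states of (1) and their local stability are discussed in [1]. Competition between CTL and antibodies without helper dependence is studied in [11, 15]. Wodarz and Nowak [16] and Komarova et al. [7] showed that a temporary therapy can move a bistable system to a state of immune control that already exists without drugs. Periodic therapy was analysed as a means of eradication in [5], and simulated with a cytotoxic response in [13]. That fluctuations can save a losing competitor is a classical idea in ecology [10]; see also [12]. We know of no earlier survival threshold for (1) that is valid for arbitrary time-dependent treatments.

A *schedule* is a measurable map $(u_1,u_2):[0,\infty)\to[0,1]^2$. A solution is *positive* if its initial values are positive and $x(0)$ does not exceed the healthy level $\lambda/d$. A schedule *sustains* the antibodies if $\liminf w>0$ for some positive solution. It sustains them *uniformly* if $\liminf w$ has a positive lower bound common to all positive solutions. The same terms apply to the CTL. Put

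$$
R=R_0=\frac{\lambda N\beta}{d\mu},\qquad H=\frac{adh}{c\lambda^2},\qquad G=\frac{\alpha d\mu}{gN\lambda^2},\qquad R_1=\frac HG=\frac{aNhg}{\alpha\mu c}.
$$

The number $R_1$ is called $R_1^{CTL,W}$ in [1]. We assume throughout that $R>1$, and we define

$$
\nu=\min\Big\{\frac12,\,1-\frac1R\Big\},\qquad \Gamma_0=\min\{H,\nu(1-\nu)\},
$$

$$
\Gamma=\max_{0\le m\le 1-1/R}(1-m)\min\{m,\,H(1+Rm)\}.\tag{2}
$$

Suppose that $a\ge d$, as in all the parameter ranges listed in [1]. We show that the threshold value of $G$ for sustaining antibodies with a constant dose is $\Gamma_0$. Our main result is that no schedule sustains them if $G>\Gamma$. Conversely, if $R,H,G$ are fixed with $G<\Gamma$ and $\mu$ is small, a periodic on–off RTI schedule sustains them uniformly. The gap between $\Gamma_0$ and $\Gamma$ is nonempty exactly when $H<\nu(1-\nu)$, and part of it can then be realized for any value of $\mu$. The CTL have no such gap. Cases of equality in the thresholds are not treated.

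The mechanism is a lag. While the drug is off, helper cells are scarce, and infected cells stimulate the CTL only weakly. When it is resumed, infected cells disappear and helper cells recover, so the remaining virions stimulate the antibodies with full help. Helper dependence is essential. With the bilinear growth terms $cyz$ and $gvw$ of [15], the long-run mean of $y$ is at most $h/c$ and that of $v$ at most $aNh/(\mu c)$. Then $R_1<1$ eliminates the antibodies under every schedule.

Section 2 contains bounds on the solutions and a persistence criterion. The thresholds are proved in Section 3 and applied to the optimal control problem in Section 4. Section 5 evaluates them for the parameters of [1], and Section 6 concludes.

## 2. Well-posedness of solutions

Set $X=dx/\lambda$, $Y=ay/\lambda$, $V=\mu v/(N\lambda)$, $Z=pz$, $W=qw$, $\sigma=1-u_1$ and $\tau=1-u_2$. System (1) becomes

$$
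\begin{cases}
X'=d(1-X-I),\qquad I=\sigma RXV,\\
Y'=a(I-Y)-ZY,\\
V'=\mu(\tau Y-V)-WV,\\
Z'=h(XY/H-1)Z,\\
W'=\alpha(XV/G-1)W.
\end{cases}\tag{3}
$$

Let $\Omega$ be the set of nonnegative states with $X\le1$.

**Proposition 1.** *The set $\Omega$ is forward invariant. It contains a compact, forward invariant, absorbing set $\mathcal K$ that does not depend on the schedule. Along a positive solution, all components remain positive and bounded, and $\inf X>0$. These bounds and the time needed to enter $\mathcal K$ are uniform in the schedule.*

*Proof.* Invariance and positivity follow from the signs of the vector field on the boundary. Let $L=X/d+Y/a+HZ/(ah)$. Since $X\le 1$,

$$
L'\le1-\min\{d,a,h\}L,\qquad
\Big(V+\frac{G}{\alpha}W\Big)'\le\mu Y-\min\{\mu,\alpha\}\Big(V+\frac G\alpha W\Big).
$$

This gives $\mathcal K$ and the upper bounds. The lower bound follows from $X'\ge d(1-(1+RV)X)$. ∎

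Since $V'\le\mu(Y-V)$, the eventual bounds on $Y$ and $V$ can be taken independent of $\mu$. The next statement is the usual passage from weak to strong uniform persistence (compare [6]).

**Proposition 2.** *Fix a periodic, piecewise constant schedule and $\delta>0$. Suppose that $\limsup W>\delta$ for every solution in $\Omega$ with $V(0)W(0)>0$. Then the schedule sustains the antibodies uniformly. The same holds for the CTL, with $(Y,Z)$ in place of $(V,W)$.*

*Proof.* Each such solution has $VW>\delta G/2$ at arbitrarily late times. Otherwise, eventually $W'\le-\alpha W/2$ whenever $W>\delta$, which gives $\limsup W\le\delta$.

Adjoin the phase of the schedule as a variable, and let $\mathcal C$ be the compact set on which the state is in $\mathcal K$ and $VW\ge\delta G/2$. By continuity and compactness, there is $T$ such that every point of $\mathcal C$ returns to $\mathcal C$ at some time in $[1,T]$. Every solution under consideration thus ends in the set swept out by $\mathcal C$ during $[0,T]$. This set is compact, and $W>0$ on it. The proof for the CTL is identical. ∎

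## 3. Analysis of the model

We first bound long-run means under an arbitrary schedule, and then derive the survival thresholds.

### 3.1. Inequalities for long-run means

Along a solution, write $\langle f\rangle=\lim t_n^{-1}\int_0^{t_n}f\,dt$, where $t_n\to\infty$ is any sequence for which the means under consideration exist. Every sequence tending to infinity has such a subsequence. The derivative of a bounded function has mean zero. Also,

$$
\lim\frac{\ln Z(t_n)}{t_n}=h\Big(\frac{\langle XY\rangle}H-1\Big),\qquad
\lim\frac{\ln W(t_n)}{t_n}=\alpha\Big(\frac{\langle XV\rangle}G-1\Big).\tag{4}
$$

Consider a positive solution and put $E=\langle1-X\rangle=\langle I\rangle$. Boundedness gives

$$
\langle XY\rangle\le H,\qquad \langle XV\rangle\le G,\qquad
\langle V\rangle\le\langle\tau Y\rangle\le\langle Y\rangle\le E\le R\langle XV\rangle.\tag{5}
$$

Averaging $(\ln X)'$ and using Jensen's inequality, we obtain

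$$
\frac1{1-E}\le\Big\langle\frac1X\Big\rangle=1+R\langle\sigma V\rangle\le1+RE,
\qquad\text{so}\qquad E\le1-\frac1R.\tag{6}
$$

We shall also use two pointwise consequences of (3):

$$
\mu(XV-\tau XY)\le X'V-(XV)',\qquad
\sigma RX'V=(\ln X-X)'-\frac{X'^2}{dX}.\tag{7}
$$

**Proposition 3.** *Along every positive solution, $\langle XY\rangle\le\langle Y\rangle(1-\langle Y\rangle)$. If $a\ge d$, then also $\langle XV\rangle\le\langle V\rangle(1-\langle V\rangle)$.*

*Proof.* We begin with a general fact. Let $f,f_1,f_2$ be bounded, with $f_2\ge0$, and suppose that $f_1'=k(f-f_1)$ and $f_2'\le l(f-f_2)$ for constants $k,l>0$. We claim that

$$
\langle f_1f_2\rangle\ge\langle f_2\rangle^2.\tag{8}
$$

Put $m=\langle f_2\rangle$, $\psi=(2lm+kf_2-lf_1)/(k+l)$ and $\psi_+=\max\{\psi,0\}$. Then $\psi'\le kl(f_1-f_2)/(k+l)$, so averaging $(\psi_+^2)'$ gives $\langle\psi_+(f_1-f_2)\rangle\ge0$. Moreover,

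$$
(f_1-2m)f_2+m^2=\psi\,(f_1-f_2)+\frac{k(f_2-m)^2+l(f_1-m)^2}{k+l}.
$$

If $\psi<0$, then $f_1>2m$ and the left side is nonnegative. Hence the left side is always at least $\psi_+(f_1-f_2)$. Taking means proves (8).

The first assertion is (8) with $(f,f_1,f_2)=(I,1-X,Y)$.

For the second, let $U'=d(Y-U)$ with $U(0)=0$, and put $\epsilon=d/a\le1$. The function $D=1-X-\epsilon Y-(1-\epsilon)U$ satisfies $D'=-dD+\epsilon ZY$, so $\liminf D\ge0$. Therefore

$$
\langle(1-X)V\rangle\ge\epsilon\langle YV\rangle+(1-\epsilon)\langle UV\rangle.
$$

Averaging $VV'\le\mu(YV-V^2)$ gives $\langle YV\rangle\ge\langle V\rangle^2$. Applying (8) to $(Y,U,V)$ gives $\langle UV\rangle\ge\langle V\rangle^2$. The assertion follows. ∎

The central estimate compares the stimulation of the antibodies with that of the CTL. We prove it by constructing a storage function, in the sense of Willems [14].

**Proposition 4.** *For every positive solution and every $B\ge1$,*

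$$
\langle XV\rangle+(B-1)\langle V\rangle\le\frac{(1+RB)^2}{4R}\,\langle XY\rangle.\tag{9}
$$

*Proof.* Let $k=(1+RB)^2/(4R)$. On the interval $S=[1/B,\exp(aB/\mu)]$, the functions

$$
P(s)=B-\frac1s,\qquad Q(s)=B-\frac\mu a\ln s
$$

are nonnegative. The arithmetic–geometric mean inequality gives $k\ge B$ and $1+RP(s)\le ks$. Define

$$
\Phi(Y,V)=\max_{s\in S}\Big(\frac{P(s)}aY+\frac{Q(s)}\mu V\Big).
$$

With $r=Y/V$, the $s$-derivative of the expression being maximized is $V(r-s)/(as^2)$. The unique maximizer $s$ is thus the point of $S$ nearest to $r$. It follows that $\Phi$ is $C^1$ for $Y,V>0$, with gradient $(P(s)/a,Q(s)/\mu)$. Hence $\Phi'\le P(RXV-Y)+Q(Y-V)$, and

$$
\Phi'+XV+(B-1)V-kXY\le V(\Theta_0+X\Theta_1),
$$

where

$$
\Theta_0=B-1-rP+(r-1)Q,\qquad \Theta_1=1+RP-kr.
$$

There are three cases.

1. If $r\in S$, then $s=r$. Thus $\Theta_1\le0$ and $\Theta_0=-(\mu/a)(r-1)\ln r\le0$.
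2. If $r>\max S$, then $r>s>1$, $Q=0$ and $P\ge B-1$. Thus $\Theta_0\le0$ and $\Theta_1\le k(s-r)\le0$.
3. If $r<1/B$, then $P=0$ and $Q\ge B$. Thus $\Theta_0\le rB-1\le0$ and $\Theta_0+\Theta_1\le r(B-k)\le0$.

In each case $\Theta_0+X\Theta_1\le0$ for $0\le X\le1$. Since $\Phi$ is bounded along the solution, taking means gives (9). ∎

### 3.2. Survival of the CTL response

For the CTL, varying the dose does not move the threshold.

**Theorem 3.1.** *Let $\nu_G=\min\{\nu,RG\}$.*

1. *If $H>\nu_G(1-\nu_G)$, then $z\to0$ exponentially, for every schedule and every positive solution.*
2. *If $H<\nu_G(1-\nu_G)$, then a constant dose of the PI alone sustains the CTL uniformly.*

*Proof.* By (5) and (6), $\langle Y\rangle\le\min\{1-1/R,RG\}$. Proposition 3 gives $\langle XY\rangle\le\nu_G(1-\nu_G)$, and (4) proves the first part.

For the second, choose $\theta\in(0,\nu_G)$ with $\theta(1-\theta)>H$. Take $\sigma=1$ and $\tau=1/(R(1-\theta))<1$. Suppose that a solution in $\Omega$ with $Y(0)Z(0)>0$ has $\limsup Z\le\delta$. Using $\langle V\rangle\le\tau E$ in (6) gives $E\le\theta$. Thus $\langle XV\rangle=E/R\le\theta/R<G$, and $W\to0$.

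Put $(\bar X,\bar Y,\bar V)=(1-\theta,\theta,\tau\theta)$ and take Korobeinikov's function [8],

$$
\mathcal L=\frac{X-\bar X\ln X}d+\frac{Y-\bar Y\ln Y}a+\frac{V-\bar V\ln V}{\mu\tau}.
$$

For $t>0$,

$$
\mathcal L'=-\frac{(X-\bar X)^2}X+\theta\Big(3-\frac{\bar X}X-\frac{RXV}Y-\frac{\tau Y}V\Big)+\frac{Z(\bar Y-Y)}a+\frac{W(\bar V-V)}{\mu\tau}.
$$

The three fractions in parentheses have product one, so that term is nonpositive. As $\mathcal L$ is bounded below, $\langle(X-\bar X)^2\rangle\le\delta/a$. Hence $E\ge\theta-\sqrt{\delta/a}$.

By (7), $\tau\langle XY\rangle\ge\langle XV\rangle=E/R$, that is, $\langle XY\rangle\ge(1-\theta)E$. This exceeds $H$ if $\delta$ is small, and (4) contradicts the boundedness of $Z$. Proposition 2 completes the proof. ∎

### 3.3. Antibodies under constant and slowly varying doses

We write $\operatorname{Var}_{[0,t]}$ for the total variation on $[0,t]$.

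**Theorem 3.2.**

1. *For each positive initial state there is a constant $C$ such that, for every schedule,*
$$
\ln W(t)\le C\big(1+\operatorname{Var}_{[0,t]}u_1\big)-\alpha(1-R_1)t.\tag{10}
$$
*In particular, if $R_1<1$ and $\operatorname{Var}_{[0,t]}u_1=o(t)$, the antibodies die out, whatever $u_2$ is.*
2. *If $G<\Gamma_0$, some constant dose sustains the antibodies. If $G>\Gamma_0$ and $a\ge d$, none does.*

*Proof.* (1) Let $\Lambda=Y/a+V/\mu$. When $\sigma\le1/(2R)$ we have $\Lambda'\le-V/2$, so $X'V\le dV\le-2d\Lambda'$. Choose a Lipschitz function $\chi:[0,1]\to[0,1]$ that vanishes on $[0,1/(4R)]$ and equals one on $[1/(2R),1]$. By (7),

$$
X'V\le\frac{\chi(\sigma)}{R\sigma}(\ln X-X)'-2d(1-\chi(\sigma))\Lambda'.
$$

Both coefficients are Lipschitz functions of $\sigma$, and $\ln X-X$ and $\Lambda$ are bounded. Integration by parts and (7) give

$$
\int_0^t(XV-XY)\le C(1+\operatorname{Var}_{[0,t]}u_1).
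$$

The equation for $Z$ gives $\int_0^tXY\le Ht+C$. Integrating $(\ln W)'$ now proves (10).

(2) Let $G<\Gamma_0$ and $\tau=1$. Choose $\sigma$ so that $X_1=1/(\sigma R)$ satisfies $X_1(1-X_1)>G$. Set $\theta=G/X_1$, $X=1-\theta>X_1$ and $V=G/X$. After a small change of $\sigma$, we may assume that $\theta X\ne H$.

If $\theta X>H$, these values extend to a positive steady state, with $Y=H/X$, $Z=a(\theta/Y-1)$ and $W=\mu(R_1-1)$. If $\theta X<H$, they extend to a steady state with $Y=\theta$, $Z=0$ and $W=\mu(X/X_1-1)>0$. Its eigenvalue transverse to $\{Z=0\}$ is $h(\theta X/H-1)<0$, so its stable manifold contains positive solutions.

Finally, let $G>\Gamma_0$ and $a\ge d$. Either $G>H$ and (10) applies, or $G>\nu(1-\nu)$. In the latter case, Proposition 3, (5) and (6) give $\langle XV\rangle\le\nu(1-\nu)<G$, so $W\to0$. ∎

### 3.4. Antibodies under arbitrary schedules

The function $(1-m)(1+Rm)$ is largest at $m_*=(R-1)/(2R)<\nu$. Put

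$$
H_*=\frac{m_*}{1+Rm_*}=\frac{R-1}{R(R+1)},\qquad H^*=\frac\nu{1+R\nu}.
$$

Evaluating (2) gives

$$
\Gamma=\begin{cases}
\dfrac{(1+R)^2}{4R}\,H,& H\le H_*,\\[2mm]
m_H(1-m_H),\quad m_H=\dfrac H{1-RH},& H_*<H<H^*,\\[2mm]
\nu(1-\nu),& H\ge H^*.
\end{cases}\tag{11}
$$

Since $(1-m)(1+Rm)>1$ for $0<m<1-1/R$, we have $\Gamma>\Gamma_0$ exactly when $H<\nu(1-\nu)$.

**Theorem 3.3.**

1. *If $a\ge d$ and $G>\Gamma$, then for every schedule and every positive solution,*
$$
\limsup_{t\to\infty}\frac{\ln w(t)}t\le-\alpha\Big(1-\frac\Gamma G\Big)<0.
$$
*Without the assumption $a\ge d$, exponential extinction still holds if $R_1<4R/(1+R)^2$.*
2. *Fix $R,H,G$ with $G<\Gamma$, and fix any $d,a,h,\alpha>0$. For every sufficiently small $\mu$, there is a periodic schedule with $u_1\in\{0,1\}$ and $u_2=0$ that sustains the antibodies uniformly.*

In the second part, $R,H,G$ can be held fixed by taking $\beta$ and $g$ proportional to $\mu$. The case $H\le H_*$ shows that the constant $4R/(1+R)^2$ is best possible for every $R>1$.

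*Proof of (1).* Taking $B=1$ in (9) gives $\langle XV\rangle\le(1+R)^2H/(4R)$. By (4), this proves the last assertion and the case $H\le H_*$. The case $H\ge H^*$ follows from Proposition 3, because $\langle V\rangle\le1-1/R$.

In the remaining case, $m_*<m_H<\nu$. If $\langle V\rangle\le m_H$, Proposition 3 gives $\langle XV\rangle\le m_H(1-m_H)$. If $\langle V\rangle\ge m_H$, take $B=2m_H+1/R>1$ in (9). Since $H=m_H/(1+Rm_H)$,

$$
\langle XV\rangle\le\frac{m_H(1+Rm_H)}R-\Big(2m_H+\frac1R-1\Big)m_H=m_H(1-m_H).
$$

Thus $\langle XV\rangle\le\Gamma$ in all cases, and (4) applies. ∎

*Proof of (2).* We use the slow time $s=\mu t$, with a dot for $d/ds$.

*Step 1: the schedule.* By (2), there are $m\in(0,1-1/R)$ and $\theta\in(0,1)$ with $\theta m/(1+Rm)<H$ and $\theta m(1-m)>G$. Consider a periodic function equal to $m$ on a fraction $\theta$ of its period and to zero elsewhere. Approximating it in $L^1$, we obtain a smooth periodic function $\rho(s)$, with values in $(0,1-1/R)$, such that

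$$
\Big\langle\frac\rho{1+R\rho}\Big\rangle<H,\qquad \langle\rho(1-\rho)\rangle>G.\tag{12}
$$

Stretching the period preserves (12) and makes $\dot\rho/\rho$ small. We may therefore assume that

$$
\varphi=\Big(1+\frac{\dot\rho}\rho\Big)\frac{1+R\rho}R
$$

takes values in $(0,1)$.

Divide each period into $\lceil\mu^{-1/2}\rceil$ equal cells. In the cell starting at $s_j$, put $\sigma=1$ on the initial fraction $\varphi(s_j)$ and $\sigma=0$ on the rest. Let $\tau=1$. For a bounded Lipschitz function $f$, the integral of $(\sigma-\varphi)f$ over a whole cell is $O(\mu)$. Hence

$$
\Big|\int_{s_1}^{s_2}(\sigma-\varphi)f\,ds\Big|\le C\sqrt\mu\,(1+s_2-s_1),\tag{13}
$$

where $C$ depends on $f$ only through its bound and its Lipschitz constant.

By Proposition 2, it suffices to rule out a solution in $\Omega$ with $V,W>0$ and with $W\le\mu^2$ for all large times. Suppose there is one. The estimates below hold for large times, with constants independent of the solution and of $\mu\le1$.

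*Step 2: the fast variables.* The ratio $r=Y/V$ satisfies

$$
\mu\dot r=a(\sigma RX-r)-Zr+\mu r(1-r)+Wr,\qquad \frac{\dot V}V=r-1-\frac W\mu.
$$

Since $\mu r(1-r)+Wr\le\mu r(2-r)\le1$, eventually $r\le C$. Consequently $V+|\dot V|\le C$. Put

$$
b=\frac R{1+RV},\qquad D_1=X-\frac1{1+\sigma RV},\qquad D_2=r-\sigma b.
$$

As $\sigma\in\{0,1\}$, between switching times we have

$$
\mu\dot D_1=-d(1+\sigma RV)D_1+O(\mu),\qquad
\mu\dot D_2=-aD_2+a\sigma RD_1-Zr+O(\mu).
$$

Let $\hat s$ be the last switching time before $s$. With $\kappa=\min\{a,d\}/2$, set $\mathcal E(s)=\mu+\exp(-\kappa(s-\hat s)/\mu)$. Variation of constants and a count of the switches give

$$
|D_1|\le C\mathcal E,\qquad D_2\le C\mathcal E,\qquad
\int_{s_1}^{s_2}\mathcal E\,ds\le C\sqrt\mu\,(1+s_2-s_1).\tag{14}
$$

If $Z\to0$, then eventually $|D_2|\le C\mathcal E$ as well.

*Step 3: the CTL die out along this solution.* For $\ell=\ln(V/\rho)$,

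$$
\dot\ell=\varphi\Big(\frac R{1+RV}-\frac R{1+R\rho}\Big)+D_2+(\sigma-\varphi)b-\frac W\mu.\tag{15}
$$

Fix a small $\eta>0$. There is $c_\eta>0$ such that the first term is at most $-c_\eta$ when $\ell\ge\eta$, and at least $c_\eta$ when $\ell\le-\eta$. By (13) and (14), the integral of the other terms is at most $C\sqrt\mu(1+s_2-s_1)$.

Take $\mu$ so small that $C\sqrt\mu<\min\{c_\eta,\eta\}$. Then $\ell$ cannot stay above $\eta$, and on a later excursion above $\eta$ it gains at most $\eta$. Thus eventually $\ell\le2\eta$.

When $\sigma=1$, we have $XY=Y/(1+RV)+D_1Y$. When $\sigma=0$, we have $XY\le Y=D_2V$. In both cases $XY\le Y/(1+RV)+C\mathcal E$. Now $Y=V+\dot V+O(\mu)$, and $\dot V/(1+RV)$ has mean zero. Therefore

$$
\langle XY\rangle\le\Big\langle\frac V{1+RV}\Big\rangle+C\sqrt\mu
\le\exp(2\eta)\Big\langle\frac\rho{1+R\rho}\Big\rangle+C\sqrt\mu.
$$

By (12), the right side is less than $H$ for small $\eta$ and $\mu$. Hence $Z\to0$.

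*Step 4: the antibodies grow.* We now have $|D_2|\le C\mathcal E$, so the same argument applied to (15) gives $\ell\ge-2\eta$ eventually. Since $XV=V-\sigma bV^2+D_1V$, estimates (13) and (14) yield

$$
\langle XV\rangle=\Big\langle\rho-\frac{\varphi R\rho^2}{1+R\rho}\Big\rangle+O(\eta+\sqrt\mu)
=\langle\rho-\rho^2-\rho\dot\rho\rangle+O(\eta+\sqrt\mu).
$$

The mean of $\rho\dot\rho$ vanishes. Choosing first $\eta$ and then $\mu$ small, we obtain $\langle XV\rangle>G$ from (12). By (4), $W$ is unbounded, a contradiction. ∎

### 3.5. Prescribed death rates

Slow clearance was used to reach the boundary $\Gamma$. The rescue of the antibodies does not require it.

**Theorem 3.4.** *Fix any $d,a,\mu,h,\alpha>0$.*

1. *Fix $R$ and $H<\nu(1-\nu)$. There are $G_1>H$ and a sinusoidal RTI schedule such that, for $H\le G<G_1$, system (3) has a positive, locally asymptotically stable periodic solution.*
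2. *There are triples $(R,H,G)$ with $R_1$ arbitrarily small for which some periodic RTI schedule admits a positive periodic solution.*
3. *If $R_1<(\mu+d)/(\mu+dR)$, no schedule sustains the antibodies.*

No stability is claimed in the second part.

*Proof of (1).* We use a second-order frequency test, as in periodic control [3]. Let $\tau=1$, and choose $\sigma_0\in(0,1)$ so that $X_1=1/(\sigma_0R)$ satisfies $X_1(1-X_1)>H$. At this dose there is a steady state

$$
\bar X=1-H/X_1,\quad \bar Y=\bar V=H/\bar X,\quad \bar Z=a(\bar X/X_1-1)>0,\quad \bar W=0.
$$

Put $A=a+\bar Z$, $b=d\sigma_0R\bar V$ and $K=h\bar Z$. Let $\sigma=\sigma_0(1+\epsilon\cos\omega t)$. In the face $W=0$, the first-order relative perturbations $\epsilon\xi_1,\dots,\epsilon\xi_4$ of $X,Y,V,Z$ satisfy

$$
\xi_1'=-d\xi_1-bj,\quad \xi_2'=A(j-\xi_2)-\bar Z\xi_4,\quad \xi_3'=\mu(\xi_2-\xi_3),\quad \xi_4'=h(\xi_1+\xi_2),
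$$

where $j=\xi_1+\xi_3+\cos\omega t$. The characteristic polynomial is $sD(s)\,[s+K/s+F(s)]$, with

$$
D(s)=s^2+(\mu+d+b)s+\mu d,\qquad F(s)=A+\mu\,\frac{(b-A)s+A(b-d)}{D(s)}.
$$

Expansion gives, for real $\omega$,

$$
|D(i\omega)|^2\operatorname{Re}F(i\omega)=A\omega^4+\big[A(d+b)^2+\mu b(\mu+d+b)\big]\omega^2+A\mu^2db>0.
$$

The function $F$ has no poles in $\operatorname{Re}s\ge0$, and $F(\infty)=A$. By the minimum principle, $\operatorname{Re}F>0$ in that half-plane. There we also have $\operatorname{Re}(s+K/s)\ge0$ for $s\neq0$, while at $s=0$ the polynomial equals $K\mu d$. All four eigenvalues thus have negative real part.

For small $\epsilon$, the steady state therefore continues to a solution of period $T=2\pi/\omega$ in the face $W=0$. The complex amplitudes satisfy $\hat\xi_1\ne0$ and, with $s=i\omega$,

$$
\frac{\hat\xi_2}{\hat\xi_1}=-\frac{As(s+d)/b+K}{s^2+As+K},\qquad \hat\xi_3=\frac\mu{s+\mu}\,\hat\xi_2.
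$$

Thus $(\hat\xi_3-\hat\xi_2)/\hat\xi_1\to A/b>0$ as $\omega\to\infty$. Fix $\omega$ so large that this ratio has positive real part. On the periodic solution, $\langle V\rangle=\langle Y\rangle$ and $\langle XY\rangle=H$. So $G_\epsilon=\langle XV\rangle$ satisfies, for small $\epsilon>0$,

$$
G_\epsilon-H=\langle(X-\bar X)(V-Y)\rangle=\frac{\epsilon^2H}2\,|\hat\xi_1|^2\operatorname{Re}\frac{\hat\xi_3-\hat\xi_2}{\hat\xi_1}+O(\epsilon^3)>0.
$$

At $(\epsilon,G)=(0,H)$, the time-$T$ map of (3) has four stable multipliers at the steady state, and a simple multiplier one transverse to $\{W=0\}$. We apply the centre manifold theorem with parameters [9, Ch. 5]. It gives a locally attracting invariant curve, parametrized by $W$, that contains all nearby fixed points and determines their stability. On this curve the map is $W\mapsto W\exp\Psi(W,\epsilon,G)$, where $\Psi$ is $C^1$ and

$$
\Psi(0,\epsilon,G)=\alpha T(G_\epsilon/G-1).
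$$

For $\epsilon=0$, there are nearby steady states with $X=1-\sigma_0RG$, $Y=H/X$, $V=G/X$ and $W=\mu(H/G-1)$. They give $\Psi\big(W,0,H/(1+W/\mu)\big)=0$, whence $\partial_W\Psi(0,0,H)=-\alpha T/\mu<0$.

By the implicit function theorem, $\Psi$ has a small positive zero $W$ when $\epsilon>0$ is small and $H\le G<G_\epsilon$. The multiplier there is $1+W\partial_W\Psi\in(0,1)$. Take $G_1=G_\epsilon$. ∎

*Proof of (2).* We prescribe $X$ and recover the schedule. Fix $A>0$ and $0<\epsilon<1/2$. Let $X$ be continuous and 1-periodic, with $X(0)=\epsilon$, with $X'=d(1-X)$ on $[0,1-\epsilon]$, and affine on $[1-\epsilon,1]$. Then $I=1-X-X'/d$ vanishes on the first interval and is positive on the second.

Consider continuous 1-periodic pairs $(Z,W)$ with $A\le Z\le A\exp(2h)$ and $1\le W\le\exp(2\alpha)$. For each pair, let $Y,V$ be the positive periodic solutions of the second and third equations of (3), with this $I$ and $\tau=1$. Put $H=\langle XY\rangle$ and $G=\langle XV\rangle$, and define

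$$
\tilde Z(t)=A\exp\Big(h+h\int_0^t\Big(\frac{XY}H-1\Big)\Big),\qquad
\tilde W(t)=\exp\Big(\alpha+\alpha\int_0^t\Big(\frac{XV}G-1\Big)\Big).
$$

Both integrals are periodic and lie in $[-1,1]$. So $(Z,W)\mapsto(\tilde Z,\tilde W)$ is a continuous self-map of a closed convex set.

With $c_1=a+A\exp(2h)$ and $c_2=\mu+\exp(2\alpha)$, we have $Y'\ge-c_1Y$ and $V'\ge-c_2V$. Hence $\max Y\le\exp(c_1)\min Y$ and $\max V\le\exp(c_2)\min V$. The image of the map is therefore uniformly Lipschitz, and Schauder's theorem gives a fixed point. For any $R>\max\{1,\sup I/(XV)\}$, it is a positive periodic solution of (3) under the schedule $\sigma=I/(RXV)$.

It remains to estimate $H/G$. Since $c_2\langle V\rangle\ge\mu\langle Y\rangle$, we have $G\ge\langle X\rangle\min V\ge c_3\langle Y\rangle$, with $c_3>0$ independent of $A$ and $\epsilon$. On $[0,1-\epsilon]$ we have $X\le\epsilon+dt$ and $AY\le-Y'$. Integration by parts gives $\int_0^{1-\epsilon}tY\le\langle Y\rangle/A$. Consequently,

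$$
R_1=\frac HG\le\frac{\epsilon+d/A+\epsilon\exp(c_1)}{c_3}.
$$

Choose first $A$ large and then $\epsilon$ small. ∎

*Proof of (3).* Take $B=2-1/R$ in (9) and use $\langle XV\rangle\ge\langle V\rangle/R$ from (5). This gives $\langle V\rangle\le RH$. Averaging $(XV)'\le d(1-X)V+\mu X(Y-V)$ then gives $(\mu+d)\langle XV\rangle\le(\mu+dR)H$. The conclusion follows from (4). ∎

## 4. Optimal control

We now return to the treatment problem that motivated the question.

### 4.1. The optimization problem

The problem posed in [1] is to maximize

$$
J(u_1,u_2)=\int_0^{t_f}\Big(x+z+w-\frac{A_1}2u_1^2-\frac{A_2}2u_2^2\Big)dt
$$

over all schedules, where $A_1,A_2>0$. An optimal pair exists [1, Theorem 4.1]. The parameter $q$ does not appear in (3). Since $w=W/q$, it only fixes the weight of the antibodies in $J$.

### 4.2. Oscillation of the optimal controls

**Theorem 4.1.** *Let $R_1<1$. Fix a positive initial state of (3) from which some schedule gives $\liminf W>0$. There is $q_0>0$ such that, for each $q<q_0$, there is $\gamma>0$ with the following property: for all large $t_f$, every optimal pair satisfies*

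$$
\operatorname{Var}_{[0,t_f]}u_1^*\ge\gamma\,t_f.
$$

*If some schedule sustains the antibodies uniformly, $q_0$ can be taken independent of the initial state.*

Theorems 3.3 and 3.4 provide parameters that satisfy the hypothesis.

*Proof.* Let $\liminf W\ge\delta>0$ under the given schedule. Let $M$ bound $x+z$ on $\mathcal K$; it does not depend on $q$. Put $q_0=\delta/(M+2+A_1/2+A_2/2)$.

For $q<q_0$ and large $t_f$, the given schedule has $J\ge(M+2)t_f$. Every schedule has $\int_0^{t_f}(x+z)\le(M+1)t_f$. An optimal solution therefore satisfies $\int_0^{t_f}w\ge t_f$.

By Proposition 1, $w\le M_1$ uniformly in the schedule. The set where $w\ge1/2$ thus has measure at least $t_f/(2M_1)$, so it contains a time $t\ge t_f/(2M_1)$. At that time, (10) gives

$$
C\big(1+\operatorname{Var}_{[0,t_f]}u_1^*\big)\ge\frac{\alpha(1-R_1)}{2M_1}\,t_f+\ln\frac q2.
$$

This proves the claim. Since $q_0$ depends on the initial state only through $\delta$, the last assertion follows as well. ∎

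## 5. Numerical illustration

We evaluate the formulas for the values simulated in [1]: $\lambda=1$, $d=0.1$, $\beta=0.00025$, $a=0.2$, $c=0.03$, $N=2000$, $\mu=2.4$, $h=0.2$ and $\alpha=0.12$. We leave $g$ free. Then

$$
R=\frac{25}{12},\qquad H=\frac2{15}<H_*\approx0.169,\qquad R_1=\frac g{1.08\times10^{-4}}.
$$

The threshold for constant doses is $R_1=1$. By Theorem 3.4, a periodic RTI dose maintains both responses for some $R_1<1$, but no schedule sustains the antibodies if $R_1<0.958$. The effect is therefore small at this fast clearance rate and modest $R_0$.

With the same $R$ and $H$ and slow clearance, the threshold approaches $4R/(1+R)^2\approx0.877$. For $R=5$, $10$ and $20$, with $H\le H_*$, the corresponding limits are $0.556$, $0.331$ and $0.181$.

## 6. Conclusion

The two immune responses in (1) have growth terms of the same form, but they react differently to intermittent treatment. The survival threshold of the CTL is already reached by a constant PI dose. The antibodies can survive beyond their constant-dose threshold, and when $R_1<1$ this requires the RTI dose to keep varying. In that situation, if the antibodies can be sustained and carry enough weight in the objective, the optimal controls over long horizons must oscillate.

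For $a\ge d$, the function $\Gamma$ is the best survival threshold that can be expressed through $R_0$, $H$ and $G$. For prescribed death rates we have obtained bounds only, and the exact threshold in that setting remains open.
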